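# Approximating the Survivable Network Design Problem in Hypergraphs Within a Factor Polylogarithmic in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We are given a hypergraph with nonnegative costs and a requirement $r_{st}$ for each pair of vertices. We seek a cheapest set of hyperedges, each usable once, that contains $r_{st}$ hyperedge-disjoint paths between every $s$ and $t$. Let $d\ge2$ bound the degree (number of vertices) of the hyperedges of positive cost. The best published guarantee depending on $d$ alone is $d$. We give a deterministic $O(\log^{39}d)$-approximation algorithm. The guarantee does not depend on the size of the hypergraph, the costs or the requirements, and a factor $\Omega(\log d)$ is unavoidable unless P = NP. The same bound holds for the integrality gap of the cut relaxation with any symmetric, integer-valued, weakly supermodular requirement function.

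**Keywords:** approximation algorithm, survivable network design, hypergraph, element connectivity, integrality gap, electrical flow

## 1 Introduction

The survivable network design problem in hypergraphs (SNDPHG) was introduced by Zhao, Nagamochi and Ibaraki [10]. It contains the edge connectivity and element connectivity problems in graphs. Their primal-dual algorithm has guarantee $d\,\mathcal H(r_{\max})$, where $\mathcal H$ is the harmonic function. They asked whether one can do better, for instance by iterative rounding in the manner of Jain [5].

In [11] they removed the factor $\mathcal H(r_{\max})$ by a reduction to element connectivity. Chekuri and Rukkanchanunt [3] later asked for a direct proof of this $d$-approximation. They also explain how node-weighted network design gives the guarantee $O(r_{\max}\log|V|)$.

The known hardness is much smaller than $d$. Adding a common root to all sets turns a set cover instance into an SNDPHG instance, so a ratio $\ln d-O(\ln\ln d)$ is NP-hard to achieve [9]. This leaves an exponential gap. We show that the lower bound is correct up to the exponent of the logarithm: **the SNDPHG has an $O(\log^{39}d)$-approximation algorithm, for arbitrary costs and requirements.** The exponent has not been optimized, and the improvement over $d$ is asymptotic.

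The reduction in [11] loses a factor $d$ because it pays separately for each endpoint of a hyperedge. We postpone this reduction until most endpoints are no longer needed. To reach that point, we move the fractional solution while keeping a laminar family of cuts tight. Such a family may leave no freedom at all. We therefore attach to each hyperedge a small adjustable gadget, and we use electrical flows to show that the gadgets can absorb a random perturbation. Progress is measured by the largest total residual requirement of disjoint sets.

Several tools come from earlier work:

- Laminar families and the purchase of large edges are from [5].
- Walks that keep constraints tight, and potentials that guide them, are from discrepancy theory [1, 6, 7].
- Lemma 3 uses merging and trimming of hyperedges, as in [2].
- Lemma 8 is a variant of the localization of electrical flows [8]. Its proof adapts the heat kernel and entropy argument of [4].

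Section 2 gives the formulation and basic facts. Section 3 describes the algorithm and Section 4 proves its guarantee. Section 5 shows that it runs in polynomial time for the SNDPHG.

## 2 Definitions and Formulation

A hyperedge *crosses* a set $S$ if it meets both $S$ and its complement. For a weighted hypergraph $z$, let $z(\delta(S))$ be the total value crossing $S$. We say that $z$ *covers* $f$ if $z(\delta(S))\ge f(S)$ for all $S$. A function $f$ is *weakly supermodular* if for all $X,Y$,
$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X-Y)+f(Y-X)\}.$$
Let $(V,E)$ be the input hypergraph. Let $r:2^V\to\mathbb Z$ be symmetric and weakly supermodular, with $r(\emptyset)=0$. We assume that the following relaxation is feasible:
$$\text{(LP)}\qquad \min\Big\{\sum_{e\in E} c_ex_e\ :\ x \text{ covers } r,\ \ 0\le x\le1\Big\}.$$
Subtracting the cut function of a hyperedge preserves the assumptions on $r$. So does adding *dummy* vertices, on which the function does not depend. Below, $f$ is obtained from $r$ in these two ways. Neither operation increases
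$$\nu(f)=\max\Big\{\sum_i f(S_i): S_1,S_2,\dots\text{ pairwise disjoint}\Big\}.$$

### 2.1 Tight sets

By symmetry it suffices to cover the sets that avoid a fixed original vertex. All laminar families below consist of such sets. A set is *tight* if $z(\delta(S))=f(S)\ge1$.

**Lemma 1** Let $\mathcal F$ be a laminar family of tight sets. If $z\ge0$ satisfies the constraint of every $X$ for which $\mathcal F\cup\{X\}$ is laminar, then $z$ covers $f$.

**Proof.** Say that two sets intersect if they are neither disjoint nor nested. Take a violated set $X$ that intersects the fewest members of $\mathcal F$, and let $S$ be one of them. Cut functions are symmetric and submodular, so one of $X\cap S$, $X\cup S$, $X-S$, $S-X$ is violated. Each of these intersects fewer members, a contradiction. □

Suppose that $z$ covers $f$ and that $\mathcal F$ is maximal. By Lemma 1, a small change of the positive values is feasible whenever it keeps $\mathcal F$ tight. The change can be continued until a value reaches zero or $\mathcal F$ can be enlarged.

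Regard $\mathcal F$ as a tree whose root is the ground set. Each $S\in\mathcal F$ names both a *node* and the tree edge above it. A vertex *lies at* the smallest node containing it. A non-root node with exactly one child is a *chain node*, and all other nodes are *special*. There are at most $\nu(f)$ non-root leaves. Hence there are at most $2\nu(f)+1$ special nodes, and they have at most $2\nu(f)$ children in total.

For $\varphi\in\mathbb R^{\mathcal F}$, with $\varphi=0$ at the root, define
$$\partial\varphi(w)=\varphi(w)-\sum_{C\text{ child of }w}\varphi(C).$$
The values of $\partial\varphi$ at non-root nodes determine $\varphi$. A chain node is *neutral* if $\partial f(w)=0$.

Let $\chi_A$ be the indicator of the members of $\mathcal F$ crossed by a hyperedge $A$. We call $\partial\chi_A(w)$ the *entry* of $A$ at $w$. At a chain node $w$ the entry is $0$ or $\pm1$. It is nonzero only if a vertex of $A$ lies at $w$, and it is $-1$ only if $w$ is the smallest node containing $A$.

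If $|A|=2$ and $\chi_A\neq0$, then $\chi_A$ is a path in the tree. A *vertical* path has entry $-1$ at its top and $+1$ at its lower end. Any other path has entry $+1$ at both ends and $-2$ at its *apex*, which is a special node.

### 2.2 States

**Definition 1** A *state* consists of a residual function $f$ and a weighted hypergraph covering it, whose members are of two kinds.

- A *fragment* is a subset of an input hyperedge, called its *owner*. It is *large* if it has at least three vertices. The *load* of an owner is the total value of its fragments, and must be at most 1.
- A *link* is an edge. It also has an owner $e$, and its price is $c_e$. The vector of link values is $g$, and its total price is $c(g)$.

The *volume* of a set of fragments is the sum of value times size. Members of value zero are ignored.

We use three operations.

*Buying an owner.* Put it in the output, subtract its cut function from $f$, and delete its fragments.

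*Buying a link* $\ell$. Put its owner in the output, subtract $\lceil g_\ell\rceil$ copies of its cut function from $f$, and delete the link.

*Converting an owner* $e$ (cf. [11]). Create a dummy $v'$ for each $v\in e$, and subtract from $f$ the cut function of the *center* $\{v':v\in e\}$. Replace the fragments of $e$ by links $vv'$. The value of $vv'$ is the total value of the fragments of $e$ that contain $v$.

All three operations give states. For conversion, a cut that crosses the center receives 1, which is at least the load. Any other cut crosses all links $vv'$ with $v$ on the side opposite to the center.

Once $f\le0$, the output covers $r$. To see this, extend $S\subseteq V$ as follows. For a converted owner in the output, put each $v'$ on the side of $v$. For any other converted owner, none of whose links was bought, put all its dummies on one side. The subtracted cut functions then count exactly the output hyperedges crossing $S$.

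A procedure is *fair* if the total price of the links it buys is at most 10 times the decrease of $c(g)$. In particular, a fair procedure does not increase $c(g)$.

A state with a maximal tight laminar family is *normal* if all link values are below $1/10$ and the vectors $\chi_\ell$ of the links are linearly independent. Any state can be *normalized* fairly. We buy links of value at least $1/10$, and otherwise move $g$ along a linear dependence, in a direction that does not increase $c(g)$.

**Lemma 2** Let $G$ be a set of links in a normal state, and let $U$ be a set of nodes containing all special nodes. After omitting at most $|U|-1$ links of $G$, we can assign the others to distinct nodes outside $U$ at which they have nonzero entries.

**Proof.** Deleting the rows in $U$ from the matrix of entries lowers its rank by at most $|U|-1$. Take a largest nonsingular submatrix and a nonzero term of its determinant. □

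An assigned link has one end at its node. We say that this node *points to* the node of the other end.

**Lemma 3** Consider a normal state whose fragments have volume $m$. Let $\deg(w)$ be the total weighted degree of the vertices lying at $w$. Let $U$ consist of the special nodes and the nodes with $\deg(w)\ge1$. Then:

(a) $\nu(f)\le\deg(U)\le2m$.

(b) The links other than the vertical links with top outside $U$ have total value at most $3m$.

**Proof.** By integrality, the nodes outside $U$ are neutral. Apply Lemma 2 to all links. The value of the link assigned to $w$ is at most the total value of the other members with a nonzero entry at $w$. Use this repeatedly along the disjoint trees of pointers that lead into $U$. We obtain
$$\deg(U)\le m+\tfrac{2}{10}(|U|-1).$$
Every non-root leaf has degree at least 1, so $|U|-1\le2\deg(U)$. Hence $\deg(U)\le2m$.

Next let $S\notin U$ have child $C$, and put $R=S-C$. The hyperedges with entry $+1$ at $S$ and those with entry $-1$ have equal total value. Pair them fractionally and merge each pair. Then delete the vertices of $R$ from all hyperedges. The constraints laminar with $\{C,S\}$ remain satisfied:

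- A cut with one side contained in $C$ or in the complement of $S$ keeps its value.
- If $X\subseteq R$, then $f(X)\le\deg(S)<1$, so $f(X)\le0$.
- If $C\subseteq X\subseteq S$, the new value is $f(C)$, while $f(X)\le f(C)+\deg(S)<f(C)+1$.

By Lemma 1 the new hypergraph covers $f$. The family $\mathcal F$ stays tight, and degrees outside $R$ are unchanged. Doing this for every $S\notin U$ gives a cover of total degree $\deg(U)$, which proves (a).

For (b), sum the equations $\partial f(w)=0$ over $w\notin U$. Fragments contribute at least $-m$. A vertical link with top outside $U$ contributes negatively only if its lower end is in $U$. Every other link contributes a nonnegative amount, and at least its value if it has no end in $U$. The links in (b) therefore have value at most $m+\deg(U)$. □

## 3 The Rounding Algorithm

By increasing $d$ we may assume that $d=2^L$, where the integer $L$ exceeds a sufficiently large absolute constant. Put
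$$D=2L,\qquad M_i=L^42^i.$$

Let $x^*$ be an optimal solution of (LP), with cost $\mathrm{opt}_{LP}$. Buy all hyperedges with $c_e=0$ or $x_e^*\ge1/8$. If the others have total value below 1, then $f\le0$ and we stop.

Otherwise sort them by nonincreasing cost. Delete the shortest prefix of value at least $1/4$, and double the remaining values. The result covers $f$, because $2(f(S)-1/2)\ge f(S)$ when $f(S)\ge1$.

Cut the remaining list into *classes* $E_0,\dots,E_h$, where each $E_i$ in turn is the longest block of value at most $2^i$. Let $c_i$ be the largest cost in $E_i$. Comparing each class with the preceding one, and $E_0$ with the deleted prefix, gives
$$\sum_i2^ic_i\le12\,\mathrm{opt}_{LP}.\tag{1}$$
Classes with other indices are empty, with $c_i=0$. Initially each hyperedge is its own only fragment, and there are no links.

The algorithm removes the classes from the cheapest to the most expensive. In round $j$ the *window* is $W_j=\{i:j-D<i\le j\}$. We maintain two conditions.

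**Condition 1** Only classes $i\le j$ have fragments, class $i$ has total load at most $M_i$, and $\nu(f)\le L^{21}M_j$.

**Condition 2** Every large fragment equals its owner, and at most $d^5M_j$ owners in the window have a large fragment.

To *fold* is to replace every large fragment by its owner, adding up the values. Folding preserves coverage and loads. The algorithm uses two procedures.

**Lemma 4** Under Condition 1 there is a fair procedure SPARSIFY$(j)$ that changes only the links and the classes $i>j-3D$. In such a class it buys $O(LM_i)$ owners, and a load $y$ becomes at most $Ly+2^i$. The result is folded, and at most $d^2M_j$ owners in the classes $i>j-2D$ have a large fragment.

**Lemma 5** Under Conditions 1 and 2, for each $I\subseteq W_j$ there is a fair procedure THIN$(j,I)$ that changes only the links and the classes in $W_j$, with the following properties.

(a) It buys $O(L^{15}M_i)$ owners in class $i$.

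(b) The classes in $I$ end with total volume $O(L^{20}M_j)$, and class $i\in I$ ends with load $O(L^9M_i)$.

(c) In a class $i\notin I$, a load $y$ becomes at most $(1+1/L)y+2^i/L$.

(d) An owner without large fragments acquires none.

**Table 1: The rounding algorithm**

1. Construct the initial state. Let $h'$ be the least multiple of $D$ with $h'\ge h+D$.
2. FOR $j=h'$ DOWN TO $0$, do steps 3–7.
3. IF $D$ divides $j$ THEN call SPARSIFY$(j)$.
4. Normalize, and save the current values as $z$.
5. Call THIN$(j,W_j)$ and normalize. Let $z'$ be the resulting values.
6. Delete from $z$ the links, and the fragments of the owners, bought in step 5. Take $(1-L^{-15})z+L^{-15}z'$ as the current values, and fold.
7. Call THIN$(j,\{j\})$. Convert the remaining owners in $E_j$, and then fold.
8. Normalize and return the output.

Step 5 serves to reduce $\nu(f)$. Step 6 undoes most of the resulting increase in loads, but keeps enough of the decrease in $c(g)$ to pay for the links bought.

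## 4 Proof of Performance Guarantee

We first derive the guarantee from Lemmas 4 and 5.

**Theorem 1** Let $r$ be symmetric, integer-valued and weakly supermodular, with $r(\emptyset)=0$, and let (LP) be feasible. The algorithm outputs a subset of $E$ that covers $r$ and has cost $O(\log^{39}d)\,\mathrm{opt}_{LP}$.

**Proof.** Step 6 gives a state, since both weighted hypergraphs being combined cover the current $f$.

Class $i$ starts with load at most $2^i$. It is affected by at most three calls of SPARSIFY, and it lies in at most $D$ windows. Step 6 adds $O(L^{-6}M_i)\le2^i/L$ to its load. By Lemmas 4 and 5(c), its load at the start of every call is $O(L^32^i)\le M_i$.

Initially $\nu(f)\le d2^{h+1}\le M_{h'}$. In round $j$, the classes outside the window have volume at most $2dM_{j-D}\le M_j$. So after step 5, Lemmas 5(b) and 3(a) give
$$\nu(f)=O(L^{20}M_j)\le L^{21}M_{j-1}.$$
Since $\nu(f)$ never increases, Condition 1 is maintained.

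The latest call of SPARSIFY took place in a round $j'<j+D$, and its counting bound applies to all of $W_j$. Since $d^2M_{j'}\le d^5M_j$, Lemma 5(d) gives Condition 2.

At step 8 no fragments remain. Lemma 3(a) then gives $f\le0$, so the output is feasible.

The procedures buy $O(L^{16}M_i)$ owners in class $i$. By (1), these cost $O(L^{20})\,\mathrm{opt}_{LP}$ in total.

Only conversions increase $c(g)$. Their total contribution is $\sum_jO(L^{20}M_jc_j)=O(L^{24})\,\mathrm{opt}_{LP}$. The links bought in step 5 cost at most $10L^{15}$ times the net decrease of $c(g)$ over steps 5 and 6. All other purchases of links are fair. Hence the links cost $O(L^{39})\,\mathrm{opt}_{LP}$. □

### 4.1 Proof of Lemma 4

Call the fragments of the classes $i>j-3D$ *variable*, and the others *fixed*. In the variable classes, buy every owner of load above $1/L$. Then normalize, and let $\mathcal F_0$ be the tight family. The volume is $m\le2dM_j$. Let $G_1$ be the set of links bounded in Lemma 3(b).

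*Trimming.* A *trace* on a fragment $A$ is its intersection with a member of the current tight family. Suppose that $A$ is large and variable, $v\in A$, and neither $\{v\}$ nor $A-v$ is a trace. Shift value from $A$ to $A-v$ until $A$ vanishes or the family can be enlarged. Repeat as long as possible, and let $\mathcal F_1\supseteq\mathcal F_0$ be the final family.

*Splitting.* Call a large fragment *separated* if all its singletons are traces. Let $A$ be a large variable fragment for which some $\{t\}$ is not a trace. Then $A-t$ is a trace. By laminarity and trimming, all other singletons are traces.

Let $B$ be a maximal trace properly contained in $A-t$, and let $C=A-t-B$. Replace $A$ by $B\cup C$, $B+t$ and $C+t$, each with half its value. Every cut of $A$ crosses at least two of these, and a member of $\mathcal F_1$ crossed by $A$ is crossed by exactly two. So coverage and tightness are preserved.

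Continue recursively with $B+t$ and $C+t$. At the end all large variable fragments are separated. By induction and the concavity of the logarithm, the value of $A$ is multiplied by at most $1+\frac12\log_2(|A|-1)\le L$.

*Moving to a vertex.* Consider the nonnegative values of the links and variable fragments that cover $f$ and keep $\mathcal F_1$ tight. Add the following side constraints: each load is at most 1, and none of $c(g)$, $g(G_1)$ and the class loads increases. Move to a vertex of this polyhedron, and extend $\mathcal F_1$ to a maximal tight family $\mathcal F_2$. Only $O(LM_j)$ side constraints hold with equality.

In the tree of $\mathcal F_2$, the non-vertical links have total value at most $3m+\nu(f)$. Indeed, take such a link outside $G_1$. Its former top vertex lies in $S-C$, for a chain node $S$ of $\mathcal F_0$ with child $C$. It must now cross a member of $\mathcal F_2$ contained in $S-C$. The maximal members of this kind are disjoint and tight, so they are crossed by value at most $\nu(f)$.

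Join two nodes of $\mathcal F_2$ if they are the ends of a vertical link or of a vertical variable fragment of size two. Call a component *balanced* if it consists of chain nodes and $\partial f$ sums to zero on it. The joining edges cancel in such a sum, and a nonzero sum has absolute value at least 1. So there are $O(\nu(f)+dLM_j)$ unbalanced components.

A separated fragment has no negative entry at a chain node. Thus only fixed fragments contribute negatively to balanced components, each to at most one of them. It follows that the large variable fragments with a nonzero entry in a balanced component have total value at most $2M_{j-3D}$. Call these fragments *pinned*.

The number of other large variable fragments is at most the number of unbalanced components plus the number of side constraints holding with equality. Otherwise some nonzero combination of them, corrected along the joining edges, would preserve $\mathcal F_2$ and those side constraints. By Lemma 1 this is impossible at a vertex. Their number is therefore at most $d^2M_j$.

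In the classes $i>j-2D$, replace each pinned fragment by a spanning star of fragments of size two. This adds load at most $2dM_{j-3D}\le2^i$. If an owner would then have load at least $1/2$, buy it instead. Finally, fold. □

### 4.2 Proof of Lemma 5

Write $M=M_j$ and $\rho=3/2$. Let $J=O(L)$ be the least integer with $\rho^J\ge2d$. Buy the owners in the window whose load is at least $1/2$. Every remaining large fragment $e$ in the window, with value $x_e$, receives the following gadget. All other fragments are *frozen*.

**Definition 2 (cushion)** Fix $o\in e$ and put $a=x_e/(L(J+1))$. For $0\le k\le J$ and $v\in e-o$, create a dummy $v_k$. Add the hyperedge $\{o\}\cup\{v_k:v\in e-o\}$ with value $a$, and add the edges $vv_k$ with values
$$z_k(v)=a\rho^{-k}(1+3\theta_{ekv}-2\theta_{e,k+1,v}).$$
Here $\theta_{e,J+1,v}=0$. The other parameters start at 0 and will stay in $[-1/50,1/50]$.

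Suppose that a cut separates $\sigma\subseteq e-o$ from $o$. The least contribution of the cushion, over all placements of its dummies, is
$$\sum_{k=0}^J\min\{a,z_k(\sigma)\}\le x_e/L.\tag{2}$$
We therefore count the cushion as load $x_e/L$. It is deleted if $e$ is bought. It can also be *removed*, by multiplying $x_e$ by $1+1/L$.

Let $Y_i=\sum\sqrt{x_e}$, summed over the cushioned owners in class $i$. A class in $I$, together with its cushioned owners, is *active* until $Y_i<M/d$ first holds. Put
$$\psi(\theta)=(100\theta)^{8L},\qquad \Phi=\sum_{e,k,v}x_e\rho^{-k}\psi(\theta_{ekv})+L^{18}M\sum_{i\text{ active}}\ln\frac{2dY_i}{M}.$$
By Condition 2, initially $\Phi=O(L^{20}M)$. The potential will stay nonnegative and will never increase.

An index $(k,v)$ of $e$ is *heavy* if $\psi(\theta_{ekv})\ge1$. For $e\in E_i$, let $B_e=L^{10}M/M_i$ if $i\in I$, and $B_e=d^5$ otherwise. While some class is active, apply the first applicable rule.

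**R1.** Buy a cushioned owner with load at least $1/2$, or an active owner $e\in E_i$ with $x_e\ge L^{-15}$ or $\sqrt{x_e}\ge Y_i/L^2$.

**R2.** If $x_e<1/(d|E|)$, remove the cushion of $e$ and freeze the fragment.

**R3.** If $\sum_{(k,v)\text{ heavy}}\rho^{-k}\psi(\theta_{ekv})\ge B_e$, *reset* $e$.

**R4.** Normalize the links, if they are not normal.

**R5.** Take a *step*.

When no class is active, remove all cushions and stop.

*Resets.* Put $q(v)=\sum_{k:(k,v)\text{ heavy}}\rho^{-k}$, and set all heavy parameters of $e$ to zero. This lowers the sum in (2) by at most $(x_e/L)\min\{1,q(\sigma)\}$.

To compensate, take a prime $p\in[d,2d]$. Form a random set that contains $o$ and contains each $v$ with probability $\min\{1,q(v)\}$, rounded up to a multiple of $1/p$. Use pairwise independent choices on a sample space of size $p^2$. By the second moment inequality, this set meets $\sigma$ with probability at least $\frac12\min\{1,q(\sigma)\}$. Add its distribution as frozen fragments of total value $2x_e/L$. Coverage is restored.

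The reset lowers $\Phi$ by at least $x_e\max\{B_e,q(e-o)\}$. The added volume is at most $(2x_e/L)(2+q(e-o))$, which is less than this decrease. Hence resets add volume $O(L^{20}M)$ in total. They add load $O(L^9M_i)$ to a class $i\in I$, and load $O(L^{20}M/d^5)\le2^i/L$ to any other class $i$ in the window. In particular, at all times,
$$\text{the frozen fragments have value }O(L^9M)\text{ and volume }O(L^{20}M).\tag{3}$$
When R3 does not apply, $\psi(\theta_{ekv})\le3d^6$, and so $|\theta_{ekv}|<0.018$.

*Steps.* All values are linear in the coordinates $x_e$, $x_e\theta_{ekv}$ and $g$. We move along a line in these coordinates. Describe its direction by the initial derivatives $\dot x_e=x_e\xi_e$, $\dot\theta=\tau$ and $\dot g$, where $\xi_e=0$ for inactive owners.

Put $\bar\psi=\psi+d^{-8}$. Then $\psi''\le c_0L^2\bar\psi$ for an absolute constant $c_0$. The second derivative of $\Phi$ at the current point is therefore at most
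$$Q=R(\tau)-\sum_{i\text{ active}}\frac{L^{18}M}{4Y_i}\sum_{e\in E_i}\sqrt{x_e}\,\xi_e^2,$$
where
$$R(\tau)=c_0L^2\sum_{e,k,v}x_e\rho^{-k}\bar\psi(\theta_{ekv})\tau_{ekv}^2.$$

**Lemma 6** Suppose that some class is active and that none of R1–R4 applies. Then there is a direction that keeps $\mathcal F$ tight, preserves $c(g)$ and the sum of the $x_e$ in each class, and satisfies $Q<-\|\xi\|^2/|E|$.

We postpone the proof and first finish that of Lemma 5. Here "polynomial" refers to $|V|+|E|+d$.

Scale the direction so that $\|\xi\|=1$. Since $Q<0$ and R2 does not apply, $\tau$ is polynomially bounded. So is the third derivative of $\Phi$ on a segment of inverse polynomial length. Choose the sign for which the first derivative is nonpositive. A step of suitable inverse polynomial length then keeps $|\theta|\le1/50$, keeps the loads below 1 and the logarithms in $\Phi$ nonnegative, and lowers $\Phi$ by an inverse polynomial amount. We stop the step early if a link vanishes or $\mathcal F$ can be enlarged.

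Full steps and resets lower $\Phi$ by inverse polynomial amounts. Purchases and R2 remove an owner, a link or a cushion. Between these events, each move deletes a link or enlarges $\mathcal F$. So the procedure ends after polynomially many operations, and it is fair.

Steps preserve $\sum_{e\in E_i}x_e\le M_i$. Hence the first two tests in R1 buy $O(L^{15}M_i)$ owners in class $i$. A purchase by the third test either deactivates the class or lowers $\Phi$ by at least $L^{16}M$, so there are $O(L^4)$ such purchases. This proves (a).

When a class in $I$ becomes inactive, its cushioned fragments have volume at most $dY_i<M$. Together with the bounds on resets, this gives (b) and (c). Property (d) holds because only cushioned owners are reset. □

It remains to prove Lemma 6. We need two preparations.

### 4.3 A cushion as a family of paths

Assume the hypotheses of Lemma 6. For $S\in\mathcal F$, let $\pi_e(S)$ be the contribution to $S$ of the fragment $e$ and its cushion.

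**Lemma 7** We can write $\pi_e=\sum_P\phi_P\mathbf 1_P$, where the $P$ are paths in the tree with masses $\phi_P>0$ and weights $w_P>0$, so that the following hold.

(a) The total mass is at most $12dx_e$, and the mass through any tree edge is at most $2x_e$.

(b) Except for total mass $O(Lx_e)$, the paths are *regular*. A regular path is vertical, and $e$ crosses at least two children of its top. The regular paths with lower ends on any one vertical path of the tree have mass at most $2(J+1)x_e$.

(c) For any real numbers $t_P$, there is a choice of $\tau_e$, linear in $t$, such that
$$\dot\pi_e=\sum_P(\xi_e+t_P)\phi_P\mathbf 1_P$$
and the contribution of $e$ to $R(\tau)$ is at most $\sum_P\phi_Pw_Pt_P^2$.

(d) We have $\sum_P\phi_Pw_P=O(L^6)\,x_e\sum_{k,v}\rho^{-k}\bar\psi(\theta_{ekv})$. The paths with $w_P>L^8$ contribute $O(L^6x_eB_e)$ to this sum.

**Proof.** Write $x=x_e$. The tree edges crossed by $e$ form a subtree. Direct it toward the node of $o$. For an edge $S$ of the subtree, let $\sigma(S)$ be the set of vertices of $e$ that $S$ separates from $o$.

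A tight set places the dummies optimally, because $f$ does not depend on them. So for each $k$, exactly one of the following holds.

- $S$ crosses the $k$th hyperedge of the cushion and none of the edges $vv_k$, and $a\le z_k(\sigma(S))$.
- $S$ does not cross that hyperedge, and the edges $vv_k$ contribute $z_k(\sigma(S))\le a$.

Each $z_k(v)$ lies between $0.9a\rho^{-k}$ and $1.1a\rho^{-k}$, so it strictly decreases in $k$. Hence the first case holds exactly for $k<\lambda$, for some *level* $\lambda=\lambda(S)\le J$. It follows that
$$\rho^\lambda/1.65\le|\sigma(S)|\le\rho^\lambda/0.9.\tag{4}$$
We have $\pi_e(S)=x+\lambda a+\sum_{k\ge\lambda}z_k(\sigma(S))$. The parameters telescope in this sum, and therefore
$$\dot\pi_e(S)=\xi_e\pi_e(S)+3a\rho^{-\lambda}\sum_{v\in\sigma(S)}\tau_{e\lambda v}.\tag{5}$$

Levels do not decrease toward $o$, since a dummy separated from $o$ by one edge is also separated by the next. The two bounds in (4) differ by a factor less than 2. So two edges of the same level with disjoint sets $\sigma$ cannot lead to a common edge of that level. The edges of each level thus form maximal directed paths, which we call *pieces*.

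Join a piece to the next piece if its final node has degree two in the subtree and is not the node of $o$. Call the resulting directed paths *branches*.

For a piece of level $k$ and a vertex $v$ in one of its sets $\sigma$, define a path $P(k,v)$. It starts at the first edge of the piece with $v\in\sigma$ and runs to the end of the branch. Each index $(k,v)$ arises from at most one piece.

By (2), $\pi_e$ is nondecreasing along a branch and is at most $2x$. We distribute its increments as masses. Inside a piece, a newly separated vertex $v$ gives $P(k,v)$ the mass $\sum_{k'\ge k}z_{k'}(v)$. At the first edge of a piece, the increment is divided equally among the paths starting there, where each branch starts from zero. By (4), $\phi_{P(k,v)}\le4x\rho^{-k}$. Discard paths of mass zero. This gives the decomposition and (a).

The downward edges of the subtree lie on one directed path, so they meet at most $J+1$ pieces. Exclude the branches containing them. If the node of $o$ has degree at most two in the subtree, exclude also the branches ending there. The paths of the other branches are the regular ones. Those branches go upward and end at nodes of degree at least three in the subtree. Moreover, the upward edges on any vertical path meet at most $J+1$ pieces. This proves (b).

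For (c), consider a piece of level $k$ whose first edge has the set $\sigma_0$. Let $T=\sum\phi_Pt_P$, summed over the paths starting in earlier pieces of its branch. Define $\tau$ by
$$3a\rho^{-k}\tau_{ekv}=\phi_{P(k,v)}t_{P(k,v)}+\mathbf 1[v\in\sigma_0]\,T/|\sigma_0|,$$
and put $\tau=0$ on unused indices. By (5) this has the required effect. By (4) and the Cauchy–Schwarz inequality,
$$x\rho^{-k}\tau_{ekv}^2=O\big((x/a)^2\big)\Big(\phi_{P(k,v)}t_{P(k,v)}^2+\rho^{-k}\sum_{P\text{ in the branch}}\phi_Pt_P^2\Big).$$
Since $x/a=O(L^2)$, statement (c) holds with
$$w_{P(k,v)}=c_1L^6\Big(\bar\psi(\theta_{ekv})+\sum_{(k',v')\text{ in the branch}}\rho^{-k'}\bar\psi(\theta_{ek'v'})\Big)$$
for an absolute constant $c_1$.

The first claim of (d) follows by summation. By (4), the indices that are not heavy contribute $O(L^7)$ to any weight. So at least half of a weight above $L^8$ comes from heavy indices. The second claim now follows because R3 does not apply. □

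### 4.4 Rerouting many flows

**Lemma 8** Consider a directed multigraph with arc masses $m_\alpha>0$, and a set $Z$ of nodes with weights $\mu(s)\ge1$. Let $A_1,A_2,\dots$ be disjoint sets of arcs. Suppose that each has total mass at most $\eta d$, and mass at most $\eta\mu(s)$ incident to each $s\in Z$.

Then there are vectors $t^i$, indexed by all arcs, such that the flow $(m_\alpha t^i_\alpha)$ has the same net inflow as the flow $m\mathbf 1_{A_i}$ at every node of $Z$, and
$$\sum_i\sum_\alpha m_\alpha(t_\alpha^i)^2\le4\eta\,\mu(Z)\ln(1+d).$$

**Proof.** Extend functions on $Z$ by zero, and let $\nabla_\alpha$ be the difference along the arc $\alpha$. Let $\Lambda$ be the matrix of the form $\sum_\alpha m_\alpha(\nabla_\alpha h)^2$ on $\mathbb R^Z$. For $w\in Z$, let $h^w_y$, $y\ge0$, solve
$$\mu\,\frac{\partial h}{\partial y}=-\Lambda h,\qquad h_0=\mathbf 1_w/\mu(w).$$
This is a heat equation with absorption outside $Z$. Thus $h\ge0$ and $\sum_s\mu(s)h(s)\le1$.

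Let $b_i$ be the net inflow of $m\mathbf 1_{A_i}$ on $Z$, and choose $t^i$ of least energy $\sum_\alpha m_\alpha(t^i_\alpha)^2$. Expanding in $\mu$-orthonormal eigenvectors shows that this energy is
$$b_i^{\mathsf T}\Lambda^+b_i=2\sum_w\mu(w)\int_0^\infty\langle b_i,h_y^w\rangle^2\,dy.\tag{6}$$
For $h=h^w_y$, the hypotheses give
$$\sum_{\alpha=ss'\in A_i}m_\alpha\big(h(s)+h(s')+1/d\big)\le2\eta.$$
By the Cauchy–Schwarz inequality and the disjointness of the $A_i$,
$$\sum_i\langle b_i,h\rangle^2\le2\eta\sum_{\alpha=ss'}\frac{m_\alpha(\nabla_\alpha h)^2}{h(s)+h(s')+1/d}\le2\eta\sum_\alpha m_\alpha\,\nabla_\alpha h\,\nabla_\alpha\ln(1+d\cdot h).$$
The last sum is the rate of decrease of $\sum_s\mu(s)G(h(s))$, where $G(0)=0$ and $G'(u)=\ln(1+d\cdot u)$. This quantity is nonnegative and initially at most $\ln(1+d)$. Integrating and using (6) proves the lemma. □

### 4.5 Proof of Lemma 6

Decompose every $\pi_e$ by Lemma 7. Call the paths, links and frozen fragments *carriers*. On $\mathcal F$, their indicator vectors weighted by their masses or values sum to $f$. Since $\sum_ex_e\le2M$, Lemma 7(d) gives
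$$\sum_P\phi_Pw_P=O(L^{26}M).\tag{7}$$
A path is *free* if it is regular and $w_P\le L^8$. The paths that are not free have mass $O(L^{18}M)$.

Our plan is to construct, for arbitrary $\xi$, a correction that keeps all cuts tight apart from an error at a small set $H$ of nodes. We then choose $\xi$ at random subject to this error being zero.

**Step 1: the set $H$.** For $C\in\mathcal F$, let $F(C)$ be the maximum of $f$ over $C$ and its descendants. At each node with children, prefer a child with the largest $F$, and call the other children *side children*.

The nodes with $F\ge k$ form a forest with at most $\nu(f)/k$ leaves. Following preferred children leads distinct side children to distinct leaves. So at most $\nu(f)/k$ side children have $F\ge k$.

Let $H$ consist of the nodes that have a side child with $F\ge d^3$. Then $|H|\le\nu(f)/d^3$, and
$$\sum_{C\text{ side child of a node outside }H}f(C)\le\sum_{k<d^3}\frac{\nu(f)}k=O(L^{22}M).\tag{8}$$

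Call a free path *useful* if its top is in $H$. Call a link *useful* if it is vertical or its apex is in $H$. Every other link crosses a set counted in (8). By Lemma 7(a,b), the regular paths of $e$ with a given top have mass at most $4x_e$ times the number of side children of that node crossed by $e$. Thus (8) also bounds, up to a factor 4, the mass of regular paths with top outside $H$.

Apply Lemma 2 to the useful links, with $U$ the set of special nodes. Call a carrier *residual* if it is neither a useful path nor an assigned link. By (3) and (8),
$$\text{the residual paths and links have mass, and the frozen fragments have volume, }O(L^{22}M).\tag{9}$$

**Step 2: extending paths through links.** Each free path $P$ emits $\phi_P$ units of flow at its lower end. At a neutral node, divide the arriving flow among the carriers with entry $-1$, in proportion to their values. A link takes its share down to its lower end. A share given to any other carrier is *lost*. Flow stops when it reaches a node that is not neutral.

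Positive and negative entries balance at a neutral node. By induction down the tree, no carrier receives more than its value. Flow is lost only to frozen fragments and irregular paths, and each of these has at most one negative entry at a chain node. By (3), the total loss is $O(L^9M)$.

If an amount $m_{Pu}>0$ of the flow from $P$ stops at $u$, create an *arc* of mass $m_{Pu}$ from the top of $P$ to $u$. Its incidence vector differs from $\partial\mathbf 1_P$ by a combination of the vectors $\partial\chi_\ell$ of links.

Put $\eta=2(J+1)L^{-15}=O(L^{-14})$. By R1 and Lemma 7, the arcs of an active owner have total mass at most $\eta d$. Their mass entering any node is at most $\eta$. Their mass leaving a node is at most $\eta$ times its number of children.

**Step 3: drains.** Call a chain node that is not neutral a *terminal*. For a terminal $u$, let $N_u$ be the larger of 1 and the mass of arcs entering $u$. Write $\equiv$ for equality modulo the vectors $\partial\chi_\ell$ of links and vectors supported on $H$.

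We claim that all but $O(L^{22}M)$ terminals $u$ can be given coefficients $\kappa_u(P)$ on the useful paths such that
$$\sum_P\kappa_u(P)\,\partial\mathbf 1_P\equiv\mathbf 1_u,\qquad\sum_P|\kappa_u(P)|\le1,\qquad\sum_uN_u|\kappa_u(P)|\le10\phi_P.\tag{10}$$
Terminals that receive coefficients are called *good*.

Suppose first that $N_u>1$. If useful paths supply at least half of $N_u$, take $\kappa_u(P)$ proportional to $m_{Pu}$, with sum 1. These choices contribute at most $2\phi_P$ to the last sum in (10). By (9), only $O(L^{22}M)$ terminals fail this test.

For the terminals with $N_u=1$ we use the pointers of the assigned links. The *cell* of a terminal $u$ consists of $u$ and the neutral nodes whose pointers lead to $u$ through neutral nodes. Cells are disjoint.

The links assigned to the neutral nodes of a cell form a spanning tree of it. So we can add the equations for $\partial f$ over the cell, with signs $\pm1$, in such a way that these links cancel. The result is the nonzero integer $\pm\partial f(u)$. Hence, in absolute weighted entries, at least one of the following holds.

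1. Useful paths contribute at least $1/4$.
2. Residual carriers contribute at least $1/4$.
3. Links assigned to terminals contribute more than $1/2$.

Give the cell the first type that applies. By (9), there are $O(L^{22}M)$ cells of type 2.

Link values are below $1/10$. So a cell of type 3 contains at least six entries of links assigned to terminals, of which at most two come from the link of its own terminal. Thus at least four other terminals point into it. Make their cells its children.

Each cell has at most one parent. Deleting one parent relation from each cycle gives a forest in which the cells of type 3 have at least three children and the other cells are leaves. In such a forest the inner nodes can be mapped injectively to descendant leaves. Map each leaf to itself.

Suppose that $N_u=1$ and that the cell of $u$ is mapped to a cell of type 1. Every node $w$ of that cell is connected to $u$ by useful links between chain nodes, so $\mathbf 1_w\equiv\pm\mathbf 1_u$. On the useful paths ending in that cell, take $|\kappa_u(P)|$ proportional to $\phi_P$, with sum 1 and with the corresponding signs. Then $|\kappa_u(P)|\le4\phi_P$. Each leaf is used at most twice, and the claim follows.

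**Step 4: the correction.** Let $Z$ consist of the special nodes and the terminals that are not good. Let $\mu(s)$ be one plus the number of children of $s$. Then $\mu(Z)=O(L^{22}M)$.

Apply Lemma 8 to the graph of all arcs, with one set $A_e$ for each active owner. We obtain vectors $t^e$ with
$$\sum_e\sum_\alpha m_\alpha(t_\alpha^e)^2=O(L^9M).\tag{11}$$
Given $\xi$, let $\xi_P$ be its value on the owner of $P$. Put
$$t_\alpha=-\sum_e\xi_et_\alpha^e,\qquad b_u=\sum_Pm_{Pu}(\xi_P+t_{Pu})\quad(u\text{ good}).$$
The flow $m_{Pu}(\xi_P+t_{Pu})$ has net inflow $b_u$ at each good terminal $u$, and zero at every other node.

For a path that is not free, set $t_P=-\xi_P$. For a free path, define $t_P$ by
$$(\xi_P+t_P)\phi_P=\sum_um_{Pu}(\xi_P+t_{Pu})-\sum_{u\text{ good}}b_u\kappa_u(P).\tag{12}$$
Choose $\tau$ by Lemma 7(c). By (10), $\sum_e\partial\dot\pi_e\equiv0$. So we can choose $\dot g$, linearly in $\xi$, such that the image under $\partial$ of the total change on $\mathcal F$ is supported on $H$.

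**Step 5: the cost of the correction.** For now, let the active $\xi_e$ be independent standard Gaussians. We show that
$$\mathbb E\,R(\tau)\le\mathbb E\sum_P\phi_Pw_Pt_P^2=O(L^{17}M).\tag{13}$$
By Lemma 7(d), the paths with $w_P>L^8$ contribute
$$O(L^6)\sum_{e\text{ active}}x_eB_e=O(L^6\cdot D\cdot L^{10}M).$$
The other irregular paths contribute $O(L^9M)$.

For a free path with lost flow $l_P$, equation (12) and the Cauchy–Schwarz inequality give
$$\phi_Pt_P^2\le3l_P\xi_P^2+3\sum_um_{Pu}t_{Pu}^2+30\sum_{u\text{ good}}|\kappa_u(P)|\,b_u^2/N_u.$$
Multiply by $w_P\le L^8$, sum over the free paths, and take expectations. By Step 2 and (11), the first two terms each contribute $O(L^{17}M)$.

For the third term, write $b_u=b_u'+b_u''$ with $b'_u=\sum_Pm_{Pu}\xi_P$. Each active owner sends at most $\eta$ into $u$, so $\mathbb E(b_u')^2\le\eta N_u$. By (7) and (10), this part contributes $O(\eta L^{26}M)=O(L^{12}M)$. Also
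$$(b_u'')^2\le N_u\sum_Pm_{Pu}t_{Pu}^2,\qquad\sum_Pw_P|\kappa_u(P)|\le L^8.$$
By (11), this part contributes $O(L^{17}M)$. This proves (13).

**Step 6: the direction.** Restrict $\xi$ to the subspace on which the error on $H$ vanishes and $c(g)$ and the class sums are preserved. Its codimension is at most $|H|+D+1$. Every $\xi$ in it gives a direction that keeps $\mathcal F$ tight.

Let $\xi$ be a standard Gaussian on this subspace. Its covariance is an orthogonal projection, and $R$ is a positive semidefinite form in $\xi$. So (13) still holds. Moreover,
$$\sum_{e\text{ active}}(1-\mathbb E\xi_e^2)\le|H|+D+1.$$
For an active class $i$, we have $|H|\le L^{21}M/d^3\le Y_i/4$. By R1 we also have $\sqrt{x_e}\le\min\{1,Y_i/L^2\}$. Therefore
$$\mathbb E\sum_{e\in E_i}\sqrt{x_e}\,\xi_e^2\ge Y_i-|H|-(D+1)Y_i/L^2\ge Y_i/2.$$
It follows that
$$\mathbb E\big[Q+\|\xi\|^2/|E|\big]\le O(L^{17}M)-L^{18}M/8+1<0.$$
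Some $\xi$ in the subspace thus gives the required direction. This proves Lemma 6 and completes the proof of Theorem 1. □

## 5 Survivable Network Design Problem in Hypergraphs

By Menger's theorem, the SNDPHG is the problem of covering
$$r(S)=\max\{r_{st}:s\in S,\ t\notin S\},\qquad r(\emptyset)=r(V)=0.$$
This function is symmetric and weakly supermodular [10]. It remains to check the running time.

Every residual function has the form $r(S\cap V)$ minus the cut function of an explicitly known hypergraph. So $z(\delta(S))-f(S)$ can be minimized by polynomially many maximum flow computations. This remains true if some sets are contracted and some vertices are forced to given sides.

We can therefore solve the linear programs above and find the longest feasible step along a line. We can also enlarge a tight laminar family whenever possible. At each node, contract its children and its exterior. Then try all choices of a constant number of forced vertices which ensure that the cut is new and is crossed by a hyperedge of positive value.

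There are $O(\log|E|+L)$ rounds. In SPARSIFY, each trimming move enlarges the laminar family or replaces a fragment by a smaller one, and splitting creates $O(d)$ fragments from each fragment. The number of operations in THIN was bounded in Section 4.2. Finding a step means finding a negative vector of a quadratic form on a given subspace. This is done by symmetric Gaussian elimination. The margin in Lemma 6 allows rational approximation of the coefficients.

To control bit lengths, round values upward to polynomially many bits between procedures and when frozen fragments are created. Loads remain below 1, because owners are bought at load $1/2$. After each move in THIN, write the current point as a convex combination of vertices of the polytope given by the cut constraints, the current tight equations and the bounds on the variables. Then round the coefficients of this combination to polynomially many bits. This preserves feasibility and tightness exactly. The errors are exponentially small and affect none of the estimates.

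**Theorem 2** Let $d\ge2$ bound the degree of the hyperedges of positive cost. The SNDPHG can be approximated within factor $O(\log^{39}d)$ in deterministic polynomial time.

Element connectivity with costs on edges and non-terminals reduces to the SNDPHG by turning each non-terminal into a hyperedge of the same degree [3, 10]. This gives the following consequence.

**Corollary 1** The element connectivity problem with costs on edges and non-terminals has an $O(\log^{39}\Delta)$-approximation algorithm, where $\Delta\ge2$ bounds the degree of the non-terminals of positive cost.

## 6 Remark

Unless P = NP, the best guarantee for the SNDPHG in terms of $d$ alone lies between $\Omega(\log d)$ and $O(\log^{39}d)$. Several logarithmic factors above serve only to absorb constants, but the cushions and step 6 of Table 1 lose further factors in our analysis. We have not determined whether $O(\log d)$ is attainable for arbitrary costs and requirements.
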